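# Regularized DFP Learns the Inverse Square Root of the Gradient Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped regularized limited-memory DFP method of Zhang, Liu, So and Ling builds its matrices from differences of tracked stochastic gradients, adding a regularizer $\rho I$ with each of its $M$ stored pairs. We ask what these matrices estimate when the step size is small, so that the differences are mostly sampling noise. We prove that their mean is comparable, in the semidefinite order, to an explicit multiple of the full-matrix AdaGrad preconditioner $(\Sigma^{1/2}+\eta I)^{-1}$. Here $\Sigma$ is the noise covariance and $\eta$ is determined by $M$ and $\Sigma$. For positive semidefinite mixing matrices, and noise that is not concentrated in three directions, the constants do not depend on the dimension, the memory size, the conditioning or the network. For independent differences, full memory and large effective rank, we determine the mean of the underlying recursion within a factor $2+o(1)$. We then show that the unmodified decentralized method follows the gradient flow preconditioned by its mean matrix. On least-squares problems with random features and enough memory, this reduces the condition number from $\kappa$ to order $\sqrt\kappa$, and no memory size does better.

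**Index Terms:** decentralized optimization, stochastic quasi-Newton methods, regularized DFP, random Riccati recursions, AdaGrad

## I. Introduction

Consider a network of $n$ nodes that jointly solve
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i=\frac1m\sum_{l=1}^mf_{i,l}.\tag{1}$$
The mixing matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, with $\|W-\frac1n1_n1_n^T\|_2<1$. Zhang, Liu, So and Ling [1], [2] proposed the iteration
$$\begin{aligned}
x_i^{k+1}&=\textstyle\sum_jw_{ij}x_j^k-\alpha H_i^kg_i^k,\\
v_i^{k+1}&=\textstyle\frac1b\sum_{l\in\mathcal I_i^{k+1}}\big(\nabla f_{i,l}(x_i^{k+1})-\nabla f_{i,l}(\tau_i^{k+1})\big)+\nabla f_i(\tau_i^{k+1}),\\
g_i^{k+1}&=\textstyle\sum_jw_{ij}g_j^k+v_i^{k+1}-v_i^k,
\end{aligned}\tag{2}$$
with $g_i^0=v_i^0=\nabla f_i(x_i^0)$. The batches $\mathcal I_i^k$ are independent uniform subsets of size $b$. The snapshot $\tau_i^k$ is reset to $x_i^k$ whenever $T$ divides $k$.

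In the DFP version, $H_i^{k+1}$ is computed from the last $M$ pairs $s_i^k=x_i^{k+1}-x_i^k$, $y_i^k=g_i^{k+1}-g_i^k$, and $\rho I$ is added with every pair. Theorem 1 of [2] places its eigenvalues between $\rho$ and a bound linear in $M$. Remark 2 of [2] credits the finite memory with keeping the regularizer from piling up. It also reports that $\rho>0$ helps in experiments, although the analysis does not need it.

The two gradients in $y_i^k$ come from different batches, and the convergence theorem of [1] asks for a small $\alpha$ and an epoch length $T$ of order at least $1/\alpha$. The curvature part of $y_i^k$ is then $O(\alpha)$. The noise part scales with $\|x_i^k-\tau_i^k\|$, which does not shrink with $\alpha$. This raises the question studied here: *what does regularized DFP compute from pairs that are almost pure noise?*

We first recall the quasi-Newton literature and then the work on square-root preconditioners. The regularized update is the DFP counterpart of the RES update [3]. Centralized stochastic methods are designed to avoid noise-dominated pairs. They evaluate both gradients on one batch [3], [4], overlap the batches [5], or lengthen the differencing interval [6]. Later decentralized methods [7], [8], like [1], prove convergence through eigenvalue bounds, which do not identify what the matrices estimate.

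AdaGrad [9] computes an inverse square root explicitly. Li [10] obtains one by replacing the secant equation with a different fitting criterion. The closest earlier results concern the Kalman filter for a randomly drifting regression vector. Its stability is studied in [11]. When the drift is small relative to the measurement noise, its covariance is close to a multiple of the inverse square root of the regressor covariance [12], [13]. Aitchison [14] uses a scalar approximation of this kind to derive RMSprop.

Our recursion is the same Riccati recursion with *zero* measurement noise and correlated regressors. The slow-adaptation theory does not apply to it, and the random matrix does not concentrate around its mean (Remark 1). We know of no earlier two-sided, dimension-free estimate in this regime.

Section II reduces the DFP update to this recursion. Section III determines its mean. Section IV derives the small-step limit of (2).

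**Notations.** $\|\cdot\|$ is the Euclidean norm, or the $\ell^2$ norm of a sequence, and $\|\cdot\|_2$ is the spectral norm. The semidefinite order is $\preceq$. A covariance $\Sigma\succ0$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, and
$$\delta(\Sigma)=\frac{\sum_{j\ge4}\sigma_j}{\operatorname{tr}\Sigma}.$$
For $H\succ0$ and $y\ne0$, put $\Phi_y(H)=H-Hyy^TH/(y^THy)$. Then
$$v^T\Phi_y(H)v=\min_{c\in\mathbb R}\,(v-cy)^TH(v-cy).\tag{3}$$
Hence $\Phi_y$ is monotone and positively homogeneous, and it depends only on the line spanned by $y$.

## II. Damped Regularized Limited-Memory DFP with Noise-Dominated Pairs

### A. The Update and Its Small-Step Form

The method of [2] has positive parameters $\rho,\beta,\mathcal B,\epsilon,\tilde L$. We assume $\gamma_0:=\max\{\rho,\beta\}\le\mathcal B$. The newest pair $(s,y)$ determines the seed
$$\gamma=\min\big\{\max\{\|s\|^2/(s^Ty)+\rho,\ \beta\},\ \mathcal B\big\}.$$
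Starting from $H=\gamma I$, the stored pairs are applied from oldest to newest by
$$H\leftarrow\Phi_{\hat y}(H)+\frac{\hat s\hat s^T}{\hat s^T\hat y}+\rho I,\qquad \hat s=s-\rho y,\qquad \hat y=\theta y+\frac{1-\theta}{\gamma+\epsilon}\,\hat s.\tag{4}$$
Here $\theta=\min\{\tilde\theta,\tilde L\|\hat s\|/\|y\|\}$, where
$$\tilde\theta=\frac{0.75\|\hat s\|^2}{\|\hat s\|^2-(\gamma+\epsilon)\hat s^Ty}\quad\text{if }(\gamma+\epsilon)\hat s^Ty\le0.25\|\hat s\|^2,$$
and $\tilde\theta=1$ otherwise.

Our results hold whether a stored pair is damped with the current seed or with the seed at its creation. We skip a pair with $\hat s=0$, and we read $\|s\|^2/(s^Ty)$ as zero when $s^Ty=0$.

The following lemma compares (4) with the parameter-free recursion
$$K_0=I,\qquad K_t=\Phi_{y_t}(K_{t-1})+I.\tag{5}$$

**Lemma 1.** *Let $H^\circ$ be the output of (4) for the pairs $(0,y_1),\dots,(0,y_M)$, with all $y_t\neq0$ and all seeds equal to $\gamma_0$. Then*
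$$\rho K_M\preceq H^\circ\preceq\rho'K_M,\qquad\rho'=\rho+4(\gamma_0+\epsilon).$$
*As a function of the pairs and the seeds, the output is continuous at such inputs. It is unchanged when all pairs are multiplied by a positive number.*

*Proof.* Write $\bar\gamma=\gamma_0+\epsilon$. Since $\hat s=-\rho y$, we have $\hat s^Ty<0$ and $\tilde\theta=0.75\rho/(\rho+\bar\gamma)$. Therefore
$$\hat y=-\frac{\rho-\theta(\rho+\bar\gamma)}{\bar\gamma}\,y,\qquad \rho-\theta(\rho+\bar\gamma)\in[\rho/4,\rho].$$
The update becomes $H\leftarrow\Phi_y(H)+\nu yy^T/\|y\|^2+\rho I$ with $0<\nu\le4\bar\gamma$. Since $\rho\le\gamma_0\le\rho'$, the bounds follow from (3) by induction. No denominator in (4) vanishes at these inputs, which gives continuity. Scale invariance is clear from the formulas. ∎

### B. Law of the Tracked Gradient Variations

By (2), the variations of $g$ are obtained from $v$ through the filter
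$$U(u)=(1-u)^2(I-uW)^{-1}=\sum_{l\ge0}U_lu^l,$$
whose coefficients decay geometrically. If the inputs $\zeta_{j,t}$, $t\in\mathbb Z$, are independent $\mathcal N(0,\Sigma)$ vectors, node $i$ sees
$$y_t=\sum_{l\ge0}\sum_{j=1}^n(U_l)_{ij}\,\zeta_{j,t-l}.\tag{6}$$
The next lemma replaces the network by one scalar filter.

**Lemma 2.** *Up to a positive factor, the sequence (6) has the same law as*
$$y_t=\sum_{l\ge0}c_l\xi_{t-l},\qquad c_0=1,\qquad\Gamma:=\sum_{l\ge0}(l+1)|c_l|<\infty,\tag{7}$$
*where the $\xi_t$ are independent $\mathcal N(0,\Sigma)$ and the $c_l$ depend only on $W$ and $i$. If $W\succeq0$, one can take $\Gamma\le8$.*

*Proof.* The covariance of (6) is $\Sigma$ times a scalar autocovariance with spectral density
$$|1-u|^4\sum_{j=1}^Jp_j|1-\lambda_ju|^{-2},\qquad|u|=1.$$
Here $1=\lambda_1>\dots>\lambda_J$ are the eigenvalues of $W$ whose eigenspaces are not orthogonal to $e_i$, and $p_j>0$. The density is rational and has no pole on the unit circle. The Fejér–Riesz theorem writes it as a multiple of $|c(u)|^2$, where $c$ is real rational, $c(0)=1$, and $c$ has no pole in the closed disk. This gives (7).

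Now let $W\succeq0$. The function
$$\mu\mapsto\sum_j\frac{p_j}{(1-\lambda_j\mu)(\mu-\lambda_j)}$$
runs from $+\infty$ to $-\infty$ on each interval $(\lambda_{j+1},\lambda_j)$, so it has a zero $\mu_j$ there. Over its common denominator, $\sum_jp_j|1-\lambda_ju|^{-2}$ has a numerator of degree at most $J-1$ in $u+1/u$. The $J-1$ distinct numbers $\mu_j+1/\mu_j$ are its roots. We may thus take
$$c(u)=(1-u)^2\,\frac{\prod_{j<J}(1-\mu_ju)}{\prod_{j\le J}(1-\lambda_ju)}=\sum_jq_j\frac{(1-u)^2}{1-\lambda_ju},$$
where $\sum_jq_j=1$, and $q_j>0$ by interlacing. The coefficients of $(1-u)^2/(1-\lambda u)$ are $1$, $\lambda-2$, and $(1-\lambda)^2\lambda^{l-2}$ for $l\ge2$. With weights $l+1$, their absolute values sum to at most $8-4\lambda$. ∎

## III. Two-Sided Bounds on the Mean Matrix

Put $N=M+1$. Let $\eta>0$ be the unique solution of
$$N\eta=\operatorname{tr}\big[\Sigma(\Sigma^{1/2}+\eta I)^{-1}\big],$$
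and define
$$S=N\eta,\qquad P_M(\Sigma)=S\,(\Sigma^{1/2}+\eta I)^{-1}.\tag{8}$$
The matrix $P_M(\Sigma)$ does not change when $\Sigma$ is rescaled. As $M\to\infty$, it increases to
$$P_\infty(\Sigma)=\operatorname{tr}(\Sigma^{1/2})\,\Sigma^{-1/2}.$$

Throughout this section we work in an eigenbasis of $\Sigma$. The eigenvalues $h_j=S/(\sqrt{\sigma_j}+\eta)$ of $P_M(\Sigma)$ satisfy
$$h_1\le\dots\le h_d\le N,\qquad\sigma_jh_j^2\le S^2,\qquad\sum_j\sigma_jh_j=S^2,\qquad\frac{S^2}{h_1^2}\le4\operatorname{tr}\Sigma.\tag{9}$$
The last inequality uses $N\eta^2\le\operatorname{tr}\Sigma$.

### A. Correlated Variations and Arbitrary Memory

We need two elementary lemmas. The first turns a lower bound on $K_M$ into the construction of a slowly varying path.

**Lemma 3.** *Let $z_0=0,z_1,\dots,z_N\in\mathbb R^d$ satisfy $z_t^Ty_t=0$ for $1\le t\le M$, and let $z_{N,a}=1$. Then*
$$(K_M)_{aa}\ge\Big(\sum_{t=1}^N\|z_t-z_{t-1}\|^2\Big)^{-1}.$$

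*Proof.* Let $D_t$ be the sum of the first $t$ squared increments. We claim that $v^TK_{t-1}v\ge2v^Tz_t-D_t$ for all $v$. This is clear for $t=1$. If it holds for $t\le M$, then (3) and $z_t^Ty_t=0$ give
$$v^TK_tv\ge2v^Tz_t-D_t+\|v\|^2\ge2v^Tz_{t+1}-D_{t+1}.$$
Finally take $t=N$ and $v=e_a/D_N$. ∎

**Lemma 4.** *Let $w_1\ge w_2\ge\dots\ge w_p>0$ with $p\ge3$, and let the $Z_j$ be independent standard normals. Then $\mathbb E[(\sum_jw_jZ_j^2)^{-1}]\le(\sum_{j\ge3}w_j)^{-1}$.*

*Proof.* We may lower $w_1$ and $w_2$ to $w_3$. Put $Q=\sum_jw_jZ_j^2$. For $\lambda>0$, Gaussian integration by parts gives
$$1\ge\mathbb E\frac Q{Q+\lambda}=\mathbb E\Big[\frac{\sum_jw_j}{Q+\lambda}-\frac{2\sum_jw_j^2Z_j^2}{(Q+\lambda)^2}\Big]\ge\Big(\sum_jw_j-2w_3\Big)\,\mathbb E\frac1{Q+\lambda}.$$
Let $\lambda\downarrow0$. ∎

With these lemmas we obtain the main estimate.

**Theorem 1.** *Let (5) be driven by (7). For all $d$, $M$ and $\Sigma\succ0$,*
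$$\frac{\delta(\Sigma)}{2\cdot10^5\,\Gamma^2}\,P_M(\Sigma)\ \preceq\ \mathbb EK_M\ \preceq\ 12\,\Gamma^2P_M(\Sigma).$$

*Proof.* Changing the sign of one coordinate in every $\xi_t$ preserves the law, so $\mathbb EK_M$ is diagonal. Write $k_a$ for its entries, and put $V=\sum_a\sigma_ak_a\ge\operatorname{tr}\Sigma$.

**Upper bound.** Since $K_1\succeq I$, the matrix $K_{t+1}$ dominates the one obtained from $I$ with $y_2,\dots,y_{t+1}$. By stationarity, $\mathbb EK_t$ is nondecreasing in $t$. With $K=K_M$, $y=y_{M+1}$ and $\xi=\xi_{M+1}$, it follows that
$$\mathbb E\frac{Kyy^TK}{y^TKy}=I+\mathbb EK_M-\mathbb EK_{M+1}\preceq I.\tag{10}$$
The vector $\xi$ is independent of $(K,y-\xi)$, so $\mathbb E[(Ky)_a\xi_a]=\sigma_ak_a$. Cauchy–Schwarz and (10) give
$$\sigma_a^2k_a^2\le\mathbb E[\xi_a^2\,y^TKy]=\sigma_a\mathbb E[y^TKy]+2\sigma_a^2k_a.$$

For $l\le M$ we have $K\preceq K_{M-l}+lI$, and $K_{M-l}$ is independent of $\xi_{M+1-l}$. For $l>M$ we have $K\preceq lI$. In both cases
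$$\mathbb E[\xi_{M+1-l}^TK\xi_{M+1-l}]\le(1+l)V.$$
Minkowski's inequality yields $\mathbb E[y^TKy]\le\Gamma^2V$, and hence
$$\sigma_ak_a^2\le\Gamma^2V+2\sigma_ak_a\le3\Gamma^2V.\tag{11}$$

Put $\chi=\max\{1,\Gamma\sqrt{3V}/S\}$. Since $k_a\le N$ and $h_a\ge\frac12\min\{N,S/\sqrt{\sigma_a}\}$, inequality (11) gives $k_a\le2\chi h_a$. By (9), $V\le2\chi S^2$. Therefore $\chi\le6\Gamma^2$, which proves the upper bound.

**Lower bound.** Fix a coordinate $a$ and write $h=h_a$. We may assume $d\ge4$. Since $K_M\succeq I$, we may also assume $h>1$. For a sequence $z$ indexed by all integers $t\le N$, define the energy
$$\mathcal E(z)=\sum_{t\le N}\big(\|z_t-z_{t-1}\|^2+N^{-2}\|z_t\|^2\big).$$
It is additive over coordinates, and $\mathcal E(z)\le5\|z\|^2$. We will construct a random $z$ with
$$z_{N,a}=1,\qquad z_t^Ty_t=0\ \text{ for all }t\le N,\qquad\mathbb E\,\mathcal E(z)\le\frac{10^5\,\Gamma^2}{\delta(\Sigma)\,h}.\tag{12}$$
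The squared increments of $(t/N)z_t$, $0\le t\le N$, sum to at most $2\mathcal E(z)$. So (12), Lemma 3 and Jensen's inequality prove the lower bound.

The coordinates of $z$ start at zero and are filled in one at a time. Each new coordinate uses fresh randomness to remove part of the current constraint violation, in the spirit of Gross's golfing scheme [15].

For real $\ell\in[1,N]$, let $\phi_\ell(t)=(1-1/\ell)^{|t|}$, with $0^0=1$. Summing geometric series shows that, for every $s$,
$$\sum_{t\in\mathbb Z}\phi_\ell(t)^2\le\ell,\qquad\mathcal E\big(\phi_\ell(\cdot-s)\big)\le3/\ell.\tag{13}$$

*Step 1: the target coordinate.* Set $z_{t,a}=\phi_h(N-t)$. Its energy is at most $3/h$. The residual $r_t=z_t^T\xi_t$ satisfies $\mathbb E\|r\|^2\le\sigma_ah\le S^2/h$.

*Step 2: reducing the residual.* Let $\mathcal U$ be the set of even indices $j\ge6$ other than $a$. We fill coordinates in $\mathcal U$ so that
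$$\mathbb E\,\mathcal E(z)\le\frac{2190}h,\qquad\mathbb E\|r\|^2\le\Big(\frac{27}{h_1}\Big)^2\frac{S^2}h\le\frac{2916\operatorname{tr}\Sigma}h.\tag{14}$$
If $h_1<27$, this already holds. Suppose therefore that $h_1\ge27$.

The weights $p_j=\sigma_jh_j/S^2$ are nonincreasing, sum to one, and satisfy $p_jh_j\le1$. Put $\pi_j=\sum_{l\in\mathcal U,\,l\ge j}p_l$. The total weight of $\mathcal U$ is
$$\pi_1\ge\frac{1-p_1}2-3p_1\ge\frac13.$$
Go through $j\in\mathcal U$ in increasing order as long as $\pi_j\ge9/h_1$. At index $j$, take
$$\ell=\pi_jh_j/9\in[1,N],\qquad\omega=3p_j/\pi_j,$$
so that $\omega\ell\le1/3$. With $r$ the current residual, set
$$z_{t,j}=-\frac\omega{\sigma_j}\sum_{s\le N}\phi_\ell(t-s)\,\xi_{s,j}\,r_s.$$
The new residual is $r_t^+=r_t+z_{t,j}\xi_{t,j}$.

Let $\mathbb E'$ denote expectation given the previously used coordinates of $\xi$, which determine $r$. Conditionally, $z_{\cdot,j}$ and $\xi_{\cdot,j}$ are jointly centered Gaussian, with
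$$\mathbb E'[z_{t,j}\xi_{t,j}]=-\omega r_t,\qquad\sum_t\mathbb E'z_{t,j}^2\le\frac{\omega^2\ell}{\sigma_j}\|r\|^2.$$
Centered jointly Gaussian variables satisfy $\mathbb E[X^2Y^2]\le3\,\mathbb EX^2\,\mathbb EY^2$. Hence
$$\mathbb E'\|r^+\|^2\le(1-2\omega+3\omega^2\ell)\|r\|^2\le(1-\omega)\|r\|^2\le\Big(1-\frac{p_j}{\pi_j}\Big)^3\|r\|^2.$$
These factors telescope, so $\mathbb E\|r\|^2\le(\pi_j/\pi_1)^3S^2/h$ just before index $j$ is used. By (13),
$$\mathbb E'\mathcal E(z_{\cdot,j})\le\frac{3\omega^2}{\sigma_j\ell}\|r\|^2=\frac{243\,p_j}{\pi_j^3S^2}\|r\|^2.$$
The total expected energy added is thus at most $243/(\pi_1^2h)\le2187/h$. At termination the unused weight is below $9/h_1$, so $\mathbb E\|r\|^2\le(27/h_1)^3S^2/h$. This proves (14).

*Step 3: passing from $\xi$ to $y$.* The violation of the true constraint is
$$\tilde r_t:=z_t^Ty_t=\sum_{l\ge0}c_l\Big(r_{t-l}+\sum_{p=0}^{l-1}(z_{t-p}-z_{t-p-1})^T\xi_{t-l}\Big).$$
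Apply the Gaussian fourth-moment inequality conditionally in each coordinate, and then use Minkowski and Cauchy–Schwarz over the coordinates. For all $s,t\le N$, this gives
$$\mathbb E\big[((z_s-z_{s-1})^T\xi_t)^2\big]\le3\operatorname{tr}\Sigma\ \mathbb E\|z_s-z_{s-1}\|^2.$$
Minkowski's inequality and (14) now yield
$$\mathbb E\|\tilde r\|^2\le6570\,\Gamma^2\operatorname{tr}\Sigma/h.$$

*Step 4: exact correction.* Let $\mathcal R$ be the complement of $\mathcal U\cup\{a\}$. On these coordinates set
$$z_{t,\mathcal R}=-\tilde r_t\,y_{t,\mathcal R}/\|y_{t,\mathcal R}\|^2.$$
Now $z_t^Ty_t=0$ for all $t\le N$.

The vector $y_{t,\mathcal R}$ is independent of $\tilde r$, and its coordinate $j$ has variance at least $\sigma_j$. Without its two largest terms, $\sum_{j\in\mathcal R}\sigma_j$ is at least
$$\sigma_4+\sigma_5+\sigma_7+\sigma_9+\dots\ge\tfrac12\delta(\Sigma)\operatorname{tr}\Sigma.$$
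By Lemma 4, the expected energy added is at most $10\cdot6570\,\Gamma^2/(\delta(\Sigma)h)$. Together with (14), this proves (12). ∎

### B. Independent Variations and Full Memory

The constants in Theorem 1 are not optimized. They can be improved greatly for independent variations $y_t=\xi_t$. Such variations arise from (6) if, for example, $W=\frac1n1_n1_n^T$ and every third pair is stored.

By the preceding proof, $\mathbb EK_M$ increases to a finite diagonal matrix $\bar K_\infty$. For a set $\mathcal A$ of at least three coordinates, consider paths $z:\mathbb Z\to\mathbb R^{\mathcal A}$ supported in $[-\ell,\ell]$, and put $D(z)=\sum_t\|z_t-z_{t-1}\|^2$. Define
$$\Psi(\mathcal A)=\lim_{\ell\to\infty}\mathbb E\min\{D(z):z_0^T\xi_0=1,\ z_t^T\xi_t=0\text{ for }t\ne0\}.$$
The limit is monotone. A path supported at $t=0$ shows that $\Psi(\mathcal A)\le2\,\mathbb E\|\xi_{0,\mathcal A}\|^{-2}$.

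**Lemma 5.** *(i) If $a\notin\mathcal A$, then $(\bar K_\infty)_{aa}\ge(\sigma_a\Psi(\mathcal A))^{-1/2}$.*

*(ii) Let $q\ge3$ be an integer and $|\mathcal A|\ge q+3$. Let $s_q$ be the sum $\sum_{a\in\mathcal A}\sqrt{\sigma_a}$ without its $q$ largest terms. Then*
$$\Psi(\mathcal A)\le\frac{2q}{(q-2)s_q}\ \max_{\mathcal J\subset\mathcal A,\ |\mathcal J|=q}\sqrt{\Psi(\mathcal A\setminus\mathcal J)}.$$

*Proof.* (i) Let $z^{(s)}$ be the minimizer in the definition of $\Psi(\mathcal A)$ with the time origin moved to $s$. For a deterministic, finitely supported $\phi$ with $\phi_0=1$, put
$$z=\phi\,e_a-\sum_{s\ne0}\phi_s\,\xi_{s,a}\,z^{(s)}.$$
Then $z_{0,a}=1$ and $z_t^T\xi_t=0$ for $t\ne0$. The $\xi_{s,a}$ are independent of each other and of the paths $z^{(s)}$. So, as $\ell\to\infty$,
$$\mathbb ED(z)\to D(\phi)+\sigma_a\Psi(\mathcal A)\sum_{s\ne0}\phi_s^2.$$
Let $\phi$ approach $e^{-\lambda|t|}$ by truncation, with $\lambda=\sqrt{\sigma_a\Psi(\mathcal A)}$. In the limit, each half-line contributes
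$$\tanh(\lambda/2)+\frac{\lambda^2}{e^{2\lambda}-1}\le\lambda.$$
Thus, among these paths,
$$\inf\mathbb ED(z)\le2\sqrt{\sigma_a\Psi(\mathcal A)}.\tag{15}$$
If we keep only $s<0$ and $t\le0$, the bound is halved. After moving time $0$ to $N$, with $N$ large, Lemma 3 and Jensen's inequality give (i).

(ii) Fix $\ell$. The least value of $D(z)$ subject to $z_0=v$ and $z_t^T\xi_t=0$ for $t\ne0$ is a positive definite form $v^TG^{-1}v$. The matrix $G$ is independent of $\xi_0$, and $\Psi(\mathcal A)\le\mathbb E[1/(\xi_0^TG\xi_0)]$.

Put $G'=\Sigma_{\mathcal A}^{1/2}G\Sigma_{\mathcal A}^{1/2}$. Split $\mathcal A$, in order of decreasing variance, into blocks $\mathcal J$ of size $q$, and discard any incomplete last block. If $\Pi_{\mathcal J}$ denotes the coordinate projection, then
$$G'\succeq\sum_{\mathcal J}G'^{1/2}\Pi_{\mathcal J}G'^{1/2}.$$
The nonzero eigenvalues of each summand are those of $G'_{\mathcal{JJ}}$. Let $\mu\in\mathbb R^q$ be the sum of the ordered eigenvalue vectors of these blocks. By Ky Fan's inequality, $\mu$, padded with zeros, majorizes the spectrum of the sum [16].

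The function $w\mapsto\mathbb E[1/\sum_jw_jZ_j^2]$ is decreasing, symmetric and convex, hence Schur-convex. For a standard normal $Z\in\mathbb R^q$, we get
$$\mathbb E\Big[\frac1{\xi_0^TG\xi_0}\,\Big|\,G\Big]\le\mathbb E_Z\frac1{\sum_j\mu_jZ_j^2}\le\mathbb E_Z\frac{\sum_jZ_j^2/\mu_j}{\|Z\|^4}=\frac{\sum_j1/\mu_j}{q(q-2)}.$$
Put $Y_{\mathcal J}=\operatorname{tr}[(G'_{\mathcal{JJ}})^{-1}]$. The function $w\mapsto(\sum_j1/w_j)^{-1}$ is concave and superadditive. Superadditivity gives $(\sum_j1/\mu_j)^{-1}\ge\sum_{\mathcal J}1/Y_{\mathcal J}$. Concavity then gives
$$\Psi(\mathcal A)\le\frac1{q(q-2)}\Big(\sum_{\mathcal J}\frac1{\mathbb EY_{\mathcal J}}\Big)^{-1}.$$

For $a\in\mathcal J$, the entry $[(G_{\mathcal{JJ}})^{-1}]_{aa}$ is the minimum of $v^TG^{-1}v$ subject to $v_{\mathcal J}=e_a$. Applying (15) to $\mathcal A\setminus\mathcal J$ shows that
$$\limsup_{\ell\to\infty}\mathbb EY_{\mathcal J}\le\frac{2q\sqrt{\Psi(\mathcal A\setminus\mathcal J)}}{\min_{a\in\mathcal J}\sqrt{\sigma_a}}.$$
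Since $q\sum_{\mathcal J}\min_{a\in\mathcal J}\sqrt{\sigma_a}\ge s_q$, part (ii) follows. ∎

Iterating Lemma 5 gives the following estimate.

**Theorem 2.** *Let $y_t=\xi_t$ and $r_\Sigma=\operatorname{tr}(\Sigma^{1/2})/\sqrt{\sigma_1}$. As $r_\Sigma\to\infty$, uniformly in $d$ and $\Sigma$,*
$$\Big(\frac12-o(1)\Big)P_\infty(\Sigma)\ \preceq\ \bar K_\infty\ \preceq\ \Big(1+\frac4{r_\Sigma}\Big)P_\infty(\Sigma).$$

*Proof.* Normalize $\operatorname{tr}\Sigma^{1/2}=1$. Then $\sqrt{\sigma_1}=1/r_\Sigma$ and $\operatorname{tr}\Sigma\le1/r_\Sigma$.

For the upper bound, the first inequality in (11) with $\Gamma=1$ gives $k_a\le\sqrt{V/\sigma_a}+2$. Hence $V\le\sqrt V+2/r_\Sigma$, so $\sqrt V\le1+2/r_\Sigma$. Substituting back proves the claim.

For the lower bound, let $j$ be the first index with $j\ge\sqrt{r_\Sigma}$ and $\sqrt{\sigma_j}\ge j^{-2}$. The indices that fail one of these conditions contribute at most $3r_\Sigma^{-1/2}$ to $\operatorname{tr}\Sigma^{1/2}$. So $j$ exists for large $r_\Sigma$, and
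$$\sum_{a\ge j}\sqrt{\sigma_a}\ge1-3r_\Sigma^{-1/2}.$$

Put $\Psi_p=\max\{\Psi(\mathcal A):|\mathcal A|\ge d-p\}$. For $p\le j-3$, Lemma 4 gives $\Psi_p\le2/\sigma_j\le2j^4$. Take $q=\lfloor\sqrt j\rfloor$. Whenever $p+q\le j-3$, Lemma 5(ii) gives
$$\Psi_p\le\Lambda\sqrt{\Psi_{p+q}},\qquad\Lambda=\frac{2q}{(q-2)(1-3r_\Sigma^{-1/2})}=2+o(1).$$
Iterating $n'=\lfloor(j-4)/q\rfloor$ times from $p=1$, we obtain
$$\Psi_1\le\Lambda^2(2j^4)^{2^{-n'}}=4+o(1).$$
Lemma 5(i), with $\mathcal A$ the complement of $\{a\}$, completes the proof. ∎

**Remark 1.** We make three comments on Theorems 1 and 2.

1) *Finite memory is not needed to keep the mean bounded.* The upper bound $12\Gamma^2P_\infty(\Sigma)$ holds for every $M$. The memory size instead sets AdaGrad's ridge parameter $\eta$.

2) *Pathwise eigenvalue bounds cannot reveal the law.* We always have $K_My_M=y_M$, so $\lambda_{\min}(K_M)=1$. Yet for $\Sigma=I$, every eigenvalue of $\mathbb EK_M$ has order $\min\{M,d\}$.

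3) *The lower bound needs some spread of the noise.* Take independent variations with $\Sigma=\operatorname{diag}(1,\varepsilon^2)$ and $\varepsilon\le1$, and let $\varphi_t$ be the angle between $y_{t-1}$ and $y_t$. By (3) and $K_{t-1}y_{t-1}=y_{t-1}$, we have $\|K_t\|_2\le1+1/\sin^2\varphi_t$. The slope of $y_t$ is $\varepsilon$ times a Cauchy variable, so
$$\mathbb P(\sin^2\varphi_t\ge1/x)\ge c\min\{1,\varepsilon\sqrt x\}\qquad(x\ge2)$$
for an absolute $c>0$. Disjoint pairs of times are independent, and the norm grows by at most one per step. Hence
$$\mathbb P(\|K_M\|_2>2x+2)\le\exp(-c'x\min\{1,\varepsilon\sqrt x\}).$$
Thus $\mathbb E\|K_M\|_2=O(\varepsilon^{-2/3})$ uniformly in $M$, whereas $\|P_\infty(\Sigma)\|_2\ge\varepsilon^{-1}$.

## IV. Small-Step Limit of the Decentralized Method

### A. The Limiting Flow

We return to (2) and (4), with sampled batches and the full feedback between iterates and matrices. Let $\bar H(\Sigma)$ be the average over the nodes of $\mathbb EH^\circ$, where $H^\circ$ is driven by (6). It is continuous in $\Sigma\succ0$. Lemmas 1 and 2 and Theorem 1 give
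$$c\,\delta(\Sigma)\,\rho\,P_M(\Sigma)\preceq\bar H(\Sigma)\preceq C\rho'P_M(\Sigma).\tag{16}$$
The positive constants $c,C$ depend only on $W$, and they are absolute if $W\succeq0$.

Consider a sequence of problems and runs in which $n,d,W,M$ and the parameters of (4) are fixed. All nodes start at a fixed point $x^0$, with $H_i^0=\gamma_0I$. Write $B=(m-b)/((m-1)b)$.

**Assumption 1.** Along the sequence, the following hold.

(a) All $\nabla f_{i,l}$ are $L$-Lipschitz, and the vectors $\nabla f_i(x^0)$ are bounded. Moreover, $\nabla F\to\nabla F_\infty$ pointwise, with $\nabla F_\infty(x^0)\neq0$.

(b) At every node, the covariance of $\nabla f_{i,l}(x)-\nabla f_{i,l}(\tau)$, for uniform $l$, tends to a common matrix $\Sigma(x,\tau)$. This matrix is positive definite when $x\ne\tau$.

(c) $b\to\infty$, $m-b\to\infty$, $\alpha^2/B\to0$, and $\alpha T\to t_0\in(0,\infty)$.

The Lipschitz bound makes the limits in (a) and (b) locally uniform. For large $t_0$, condition (c) eventually meets the requirements of [1, Theorem 1] on $\alpha$, $B$ and $T$.

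We use Hájek's central limit theorem [17] in the following form. Sample $b$ of $m$ uniformly bounded vectors without replacement, and suppose that their covariance tends to $\Sigma$. If $b\to\infty$ and $m-b\to\infty$, then the centered sample mean divided by $\sqrt B$ converges in law to $\mathcal N(0,\Sigma)$.

**Theorem 3.** *Under Assumption 1, let $X_\alpha$ be the piecewise linear path with $X_\alpha(\alpha k)=\bar x^k:=\frac1n\sum_ix_i^k$. On each bounded time interval these paths are tight. Every limit $X$ is almost surely Lipschitz and satisfies*
$$\dot X(t)=-\bar H\big(\Sigma(X(t),X(\underline t))\big)\,\nabla F_\infty(X(t)),\qquad\underline t=t_0\lfloor t/t_0\rfloor,$$
*for almost every $t$.*

*Proof.* Let $\mathcal F^k$ be generated by the batches up to time $k$. Constants below may depend on all fixed data and on the time interval.

*Step 1: a priori bounds.* By [2, Theorem 1], $M_1I\preceq H_i^k\preceq M_2I$ for fixed $M_1,M_2>0$. Unrolling (2) gives
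$$g_i^k=\sum_{l\le k}\sum_j(D_l)_{ij}v_j^{k-l},\qquad D_0=I,\quad D_l=W^l-W^{l-1}.$$
The $D_l$ decay geometrically and sum to $\frac1n1_n1_n^T$. By (a) and Gronwall's inequality, $x_i^k$, $v_i^k$ and $g_i^k$ are bounded deterministically. It follows that $x_i^k-\bar x^k=O(\alpha)$ and $s_i^k=O(\alpha)$.

Given $\mathcal F^{k-1}$, the noise $\zeta_i^k=v_i^k-\nabla f_i(x_i^k)$ is centered and has covariance $O(B)$. With $\mathsf H^k=\frac1n\sum_iH_i^k$, we obtain
$$\bar x^{k+1}-\bar x^k=-\alpha\big(\mathsf H^k\nabla F(\bar x^k)+e^k\big),\qquad\mathbb E\|e^k\|=O(\alpha+\sqrt B+\varsigma^k),\tag{17}$$
for some $\varsigma<1$.

*Step 2: conditional means.* Put $R=\lceil\alpha^{-1/2}\rceil$, and let $k-R$ and $k$ lie in the same epoch. Let $x$ and $\tau$ be the average iterate and the average snapshot at time $k-R$. We claim that, for each $\varepsilon>0$,
$$\mathbb E[\mathsf H^k\mid\mathcal F^{k-R}]-\bar H(\Sigma(x,\tau))\to0,\tag{18}$$
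uniformly over such $k$ and all histories with $\|x-\tau\|\ge\varepsilon$. By compactness, it suffices to treat sequences of histories along which $(x,\tau)$ converges.

For the stored pairs $k-M\le p<k$, we have
$$y_i^p=\sum_{l\le p+1}\sum_j(U_l)_{ij}\big(\nabla f_j(x_j^{p+1-l})+\zeta_j^{p+1-l}\big).$$
Since $\sum_lU_l=0$, the gradient terms contribute $O(\alpha)$. By geometric decay, so does the noise up to time $k-R$.

In each later noise term, replace the iterate and snapshot by $(x,\tau)$ and keep the batch. This changes the term by $O(\alpha R\sqrt B)=o(\sqrt B)$ in conditional $L^2$ norm. The modified terms are conditionally independent. Hájek's theorem and the decay of $U_l$ show that the stored vectors $y_i^p/\sqrt B$ converge jointly in law to (6), with covariance the limit of $\Sigma(x,\tau)$. Also $s_i^p/\sqrt B\to0$ by (c).

It remains to check the seeds. If $s_i^p\ne0$, put $u=s_i^p/\|s_i^p\|$. Then
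$$\frac{\|s_i^p\|^2}{(s_i^p)^Ty_i^p}=\frac{\|s_i^p\|/\sqrt B}{u^Ty_i^p/\sqrt B}.$$
Given $\mathcal F^p$, the denominator is a constant plus $u^T\zeta_i^{p+1}/\sqrt B$. The latter is asymptotically normal with variance bounded below, uniformly in $u$. So the quotient tends to zero in probability, and the seeds tend to $\gamma_0$. Lemma 1 and the boundedness of $H_i^k$ now give (18).

*Step 3: averaging.* The matrices $\mathsf H^k-\mathbb E[\mathsf H^k\mid\mathcal F^{k-R}]$ are bounded and uncorrelated at lags of at least $R$. Their partial sums, multiplied by $\alpha$, therefore have second moment $O(\alpha R)\to0$.

The paths $X_\alpha$ and $\mathcal H_\alpha(t)=\int_0^t\mathsf H^{\lfloor u/\alpha\rfloor}du$ are uniformly Lipschitz, hence tight. By (17), every joint limit satisfies
$$\dot X=-\dot{\mathcal H}\,\nabla F_\infty(X),\qquad M_1I\preceq\dot{\mathcal H}\preceq M_2I.$$
Since $\nabla F_\infty$ is Lipschitz and nonzero at $x^0$, it cannot vanish along $X$ in finite time. Thus $F_\infty(X)$ strictly decreases, and $X(t)\ne X(\underline t)$ for $t>\underline t$. On every compact interval in the interior of an epoch, (18) and the second-moment bound identify $\dot{\mathcal H}$ with $\bar H(\Sigma(X(t),X(\underline t)))$. ∎

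### B. Effects of Condition Number and Memory Size

Consider least squares, $f_{i,l}(x)=\frac12(o_{i,l}^Tx-p_{i,l})^2$, with $d\ge4$. Let $A\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\kappa=\lambda_1/\lambda_d$.

Each node draws i.i.d. samples with bounded labels. Its features are $A^{1/2}u$, with $u$ uniform on the sphere of radius $\sqrt d$. The label distributions may differ between nodes. As $m\to\infty$, Assumption 1(a) and (b) hold for almost every data sequence if $x^0$ does not minimize $F_\infty$, and $\nabla^2F_\infty=A$.

**Corollary 1.** *Let $W\succeq0$, and let $\eta$ be defined as in (8) for the matrix $A$. With absolute constants $c,C>0$, the matrix $\bar H$ in Theorem 3 satisfies*
$$c\,\delta(A)\,\rho\,P_M(A)\preceq\bar H\preceq C\rho'P_M(A).$$
*Up to factors depending only on $\delta(A)$ and $\rho'/\rho$, the ratio of the extreme eigenvalues of $\bar HA$ is*
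$$\kappa_M=\kappa\,\frac{\sqrt{\lambda_d}+\eta}{\sqrt{\lambda_1}+\eta}\ \ge\ \sqrt\kappa.$$
*If $M+1\ge\operatorname{tr}(A^{1/2})/\sqrt{\lambda_d}$, then $\kappa_M\le2\sqrt\kappa$.*

*Proof.* With $\Delta=x-\tau$, the fourth moments of the sphere give
$$\Sigma(x,\tau)=\frac d{d+2}(\Delta^TA\Delta)A+\frac{d-2}{d+2}A\Delta\Delta^TA.$$
After rescaling, $A\preceq\Sigma\preceq2A$. In particular, $\delta(\Sigma)\ge\delta(A)/2$.

The scalar $S$ in (8) increases with each eigenvalue and is homogeneous of degree $1/2$. Moreover, $P_M(\Sigma)^{-1}=N^{-1}I+\Sigma^{1/2}/S$, and the square root is operator monotone. So $P_M(\Sigma)$ and $P_M(A)$ agree within a factor $\sqrt2$. The first claim now follows from (16).

The eigenvalues of $P_M(A)A$ are $S\lambda_j/(\sqrt{\lambda_j}+\eta)$, which gives $\kappa_M$. Finally, $N\eta\le\operatorname{tr}A^{1/2}$, so the stated memory size forces $\eta\le\sqrt{\lambda_d}$. ∎

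**Remark 2.** We add two comments on the meaning of these results.

1) *The gain comes from the noise alone.* Adding one smooth function to every sample cost changes the Hessian but leaves $\Sigma(x,\tau)$, and hence $\bar H$, unchanged. Adding $\frac12x^T(\lambda_1I-A)x$ above makes the problem perfectly conditioned. With large memory, DFP then raises its condition number from $1$ to order $\sqrt\kappa$.

2) *The scope is the small-step regime.* Theorem 3 describes a limit and is not an iteration complexity bound. It makes no claim about the tuned large step sizes in the experiments of [2], or about the unregularized BFGS method proposed there.

## V. Conclusions

When its pairs are dominated by sampling noise, damped regularized limited-memory DFP removes its accumulated regularizer along the noisy directions. What remains is, in the mean and up to constant factors, a full-matrix AdaGrad preconditioner, although the method never forms a covariance or a square root. The regularization parameter sets its scale, and the memory size sets its ridge. For least squares with random features and sufficient memory, the resulting flow has condition number of order $\sqrt\kappa$. The transition to larger steps, where the pairs begin to carry curvature, is not covered by this analysis.
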